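# Maximally Frequent Ordered Wildcard Tree Patterns with Few Variables: A Tight Bound for Bounded Height and Hardness for Two Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Miyahara et al. enumerate maximally frequent ordered wildcard tree patterns by filtering all frequent ones, and show that minimizing the number of variables in such a pattern is NP-complete. We study how far these results can be improved, keeping their assumption that the wildcard does not match every label. Fix $K\ge1$ and a height bound of at least six. In data with $N$ vertices, the largest possible number of maximally frequent patterns with at most $K$ variables is $N^{(3K-1)/2}$, up to polylogarithmic factors. This is roughly the square root of the corresponding number of frequent patterns. The maximally frequent ones can be enumerated in $N^{3K/2+O(1)}$ time. We also show that minimizing the number of variables is NP-hard to approximate within $N^{1-\varepsilon}$, even for two trees of height eight with one edge label. With two keywords, the decision problem is NP-complete already for $K=3$.

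**Keywords:** ordered tree pattern, enumeration algorithm, variable-size, lower bound

## 1. Introduction

Tree structured data such as XML files often share a large template and differ in only a few places. The *wildcard tree patterns* of Miyahara, Suzuki, Shoudai, Uchida and Kuboyama [8] describe the template by wildcard edges, and the differences by variables that stand for arbitrary trees. A pattern is *maximally frequent* if it matches a prescribed fraction of the data and no more specific pattern does.

Ref. [8] proves that it is NP-complete to decide whether some maximally frequent pattern has at most $K$ variables. We call this problem **Minimum Variable-size**. The reduction uses an unbounded number of trees and is shared with the problem of maximizing the tree-size. Ref. [8] also enumerates the maximally frequent patterns by generating all frequent patterns and testing each one. In data with $N$ vertices, about $N^{3K}$ frequent patterns can have $K$ variables, since a variable has a left, a right and a lower boundary.

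In this paper, we determine how much maximality saves on data of bounded height. Firstly, we construct data of height six with $\Omega((N/\log N)^{(3K-1)/2})$ maximally frequent patterns with $K$ variables, for every fixed $K$ (Theorem 1). Secondly, we show that Minimum Variable-size is hard for two trees, where maximizing the tree-size is easy (Theorem 2). Thirdly, we prove our main result, the matching upper bound
$$O(K^3h^2\log^2N)^K\cdot N^{(3K-1)/2}$$
for data of height at most $h$, together with an enumeration algorithm (Theorem 3). Finally, we show that the resulting tractability for fixed $K$ does not extend to patterns with keywords unless P = NP (Theorem 4).

Related work is as follows. Suzuki et al. [10] treat the enumeration problem for height-constrained variables. Unless P = NP, there is no output-polynomial enumeration of maximal frequent subtrees [6], even for ordered trees of height two [7], or of maximal common subsequences of many strings [2]. These hardness results concern patterns without variables. The closest analogue of Minimum Variable-size is the shortest maximal common subsequence problem, which is hard to approximate for many strings but polynomial for two [5]. Our Lemma 5 is inspired by the near-periodicity of overlapping occurrences with few mismatches [1], [3], although we prove it directly.

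Section 2 fixes notation. Section 3 gives the lower bounds, and Section 4 the enumeration algorithm and the upper bound. Section 5 treats keywords, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Trees and Wildcard Tree Patterns

We restate the model of Ref. [8] in term notation. The wildcard matches the labels in a nonempty proper subset $\Lambda_{\{?\}}$ of the label set $\Lambda$. We assume that membership in $\Lambda_{\{?\}}$ can be tested in polynomial time. Before Section 5 only this membership matters, so we write $b$ for every label in $\Lambda_{\{?\}}$ and $a$ for every other label.

A *list* is a finite sequence of letters, and a *letter* is $a(F)$ or $b(F)$ for a list $F$. A non-root vertex of a tree has a letter, which records its incoming label and everything below it. The letters of the children of a vertex $v$ form $\mathrm{list}(v)$. We identify a tree with the list of its root. Powers denote repetition, and $o=b()$ is a leaf.

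**Definition 1** A *pattern* is a finite sequence of *items*. An item is an *edge* $e(Q)$ or a *variable* $x(Q)$, whose *argument* $Q$ is a pattern. A pattern $p_1\cdots p_n$ *matches* a list $F$ if $F$ splits into *segments* $F_1\cdots F_n$ such that:

1. if $p_i=e(Q)$, then $F_i$ is a single letter $b(G)$ and $Q$ matches $G$;
2. if $p_i=x(Q)$, then $Q$ occurs in some letter of $F_i$, called the *trunk*.

Here $Q$ *occurs* in $a(G)$ or $b(G)$ if it matches $G$ or occurs in a letter of $G$.

An *embedding* $\varphi$ fixes all these choices. It sends each pattern vertex $u$ to a vertex $\varphi(u)$ whose list is matched by the items below $u$. A pattern or item without variables is *ground*. A ground pattern matches exactly one list, with which we identify it.

Throughout, $\mathcal D$ is a set of trees of height at most $h$ with $N\ge2$ vertices in total, where $h\ge1$.

**Definition 2** Let $0<\sigma\le1$. A pattern is *$\sigma$-frequent* if it matches at least $\sigma|\mathcal D|$ trees of $\mathcal D$. Its *language* is the set of all trees it matches. A $\sigma$-frequent pattern is *maximally $\sigma$-frequent* if no $\sigma$-frequent pattern has a strictly smaller language.

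The *downward*, *left*, *right* and *edge refinements* replace one variable $x(Q)$ by
$$x(x(Q)),\qquad x()\,x(Q),\qquad x(Q)\,x(),\qquad e(Q),$$
respectively.

**Lemma 1** ([8], Lemma 1 and proof of Theorem 3) A refinement strictly shrinks the language. A $\sigma$-frequent pattern is maximally $\sigma$-frequent if and only if none of its refinements is $\sigma$-frequent.

Matching takes polynomial time [8], [11], so maximality can be tested in polynomial time.

### 2.2 Code Letters

Let $s\ge2$ and $1\le i\le s$. Write $i-1$ with $\lceil\log_2s\rceil$ bits, replace 0 by $o$ and 1 by $b(o)$, and append $b(o)$. Call the resulting list $w_i$, and put
$$t_i=b(w_i),\qquad \tau_i=b(t_i).$$
The one-letter lists $t_i$ are distinct and have height three and size $O(\log s)$. By comparing heights, we see that $t_i$ occurs in $\tau_j$ only if $i=j$, and that $x(t_i)$ occurs in no $\tau_j$.

## 3. Lower Bounds and Hardness Results for Patterns with Few Variables

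### 3.1 The Number of Maximally Frequent Patterns

**Theorem 1** Fix $K\ge1$. For every sufficiently large $N$, there is a set of trees of height at most six, with one edge label and at most $N$ vertices in total, that has $\Omega((N/\log N)^{(3K-1)/2})$ maximally $\frac12$-frequent patterns with exactly $K$ variables.

*Proof.* Let $F=\tau_1\cdots\tau_s$ and $G(p,q)=b(o^p\,b(F)\,o^q)$. The data consist of $T_0=b(o^sFo^s)^K$ and, for $1\le j\le K$ and $0\le v<s$, the trees
$$T^-_{j,v}=G(s,s)^{j-1}\,G(v,s)\,G(s,s)^{K-j},$$
$$T^+_{j,v}=G(s,s)^{j-1}\,G(s,v)\,G(s,s)^{K-j}.$$
These $2Ks+1$ trees have $O(s^2\log s)$ vertices in total.

For $0\le l_j,r_j<s$ and $1\le i_j\le s$, consider
$$\pi=e(o^{l_1}x(t_{i_1})o^{r_1})\cdots e(o^{l_K}x(t_{i_K})o^{r_K}).$$
This pattern matches $T_0$. It matches $T^-_{j,v}$ exactly when $l_j\le v$, and $T^+_{j,v}$ exactly when $r_j\le v$. Hence it misses exactly $\sum_j(l_j+r_j)$ trees.

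Suppose that this sum is $Ks$. Then $\pi$ matches $Ks+1$ trees, the least number that makes it frequent. Each refinement of the $j$th variable loses one of these trees:

- The left refinement misses $T^-_{j,l_j}$, where only $l_j$ letters precede the only possible trunk $b(F)$.
- Symmetrically, the right refinement misses $T^+_{j,r_j}$.
- The downward refinement misses $T_0$, by Section 2.2.
- The edge refinement misses $T_0$, since $l_j+r_j+1<3s$.

Thus $\pi$ is maximally frequent.

To count these patterns, choose $2K-1$ of the numbers $l_j,r_j$ within distance $s/(4K)$ of $s/2$. The value of the last number that gives the sum $Ks$ then lies strictly between $0$ and $s$. This yields at least $s^K\lfloor s/(2K)\rfloor^{2K-1}$ patterns. Take $s=\Theta(\sqrt{N/\log N})$. □

In comparison, the single tree $T_0$ has size $O(s\log s)$ and is matched by all $s^{3K}$ patterns above. So the number of *frequent* patterns with $K$ variables can be $\Omega((N/\log N)^{3K})$.

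### 3.2 Minimum Variable-size for Two Trees

**Minimum Variable-size**
**Instance:** A set $\mathcal D$ of trees, a threshold $\sigma$ and a positive integer $K$.
**Question:** Does some maximally $\sigma$-frequent pattern have at most $K$ variables?

**Theorem 2** Restrict the instances to $\sigma=1$ and two trees of height eight in which every edge has the same label from $\Lambda_{\{?\}}$.

1. Minimum Variable-size is NP-complete. For every $\varepsilon>0$, approximating the minimum number of variables within $N^{1-\varepsilon}$ is NP-hard.
2. It is W[2]-hard with parameter $K$.
3. Under the Strong Exponential Time Hypothesis (SETH), it has no $O(N^{K-3-\varepsilon})$-time algorithm for any fixed $K\ge5$ and $\varepsilon>0$.

The proof uses the following construction. Let $X,Y_0,\dots,Y_m$ be lists with all labels $b$, where $m\ge1$, and let $M\ge3$. Put
$$g=b(b(o)^M),\qquad g_0=b(o^2),\qquad g_c=b(o^M)\quad(1\le c\le m),$$
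$$V=b(X)\,g\;b(Y_0)\,g_0\cdots b(Y_m)\,g_m,\qquad U=VV,$$
$$A=b(X)\,b(U)\,g,\qquad B_c=b(Y_c)\,b(U)\,g_c.$$
The two trees are $T_1=b(A)$ and $T_2=b(B_0)\cdots b(B_m)$. We call a pattern *common* if it matches both, and *maximal* if it is maximally 1-frequent.

**Lemma 2**

1. Suppose that every item matching both $b(X)$ and $b(Y_0)$ matches some $b(Y_c)$ with $c\ge1$. Then every maximal pattern has more than $M$ variables.
2. Suppose that $P$ matches $X$ and $Y_0$, no refinement of $P$ matches both, and $P$ matches no $Y_c$ with $c\ge1$. Then $x\big(e(P)\,e(U)\,e(x()x())\big)$ is maximal.

*Proof.* We use two facts.

(a) A pattern that occurs in any letter of $A$ or of some $B_c$ occurs in $b(U)$. This holds because all first and third letters of these lists belong to $V$.

(b) If an item matches both $g$ and $b(o^n)$, where $2\le n\le M$, then its argument is $x()^i$ for some $i\le n$. Indeed, the argument consists of at most $n$ items $e()$ or $x()$. If it contains $e()$, the only list inside $g$ that it can match is $o$. It then equals $e()$, which does not occur in $b(o^n)$. Consequently, every such item can be turned into $e(x()^M)$ by zero or more refinements.

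(1) Let $\pi$ be maximal. Since $T_1$ has one letter and $T_2$ has several, $\pi=x(P)$ for some $P$. The pattern $P$ does not occur in $b(U)$, since otherwise $x(x(P))$ would be common. By (a), it matches $A$ and some $B_c$.

We claim that $P$ has three items. Otherwise, one of the following cases applies.

- *$P=x(Q)$ or $P=e(Q')x(Q)$.* By (a), the middle letter can serve as the trunk of $x(Q)$ in both lists. Hence $P\,x()$ matches both. The case $P=x(Q)e(Q')$ is symmetric.
- *$P=x(Q')x(Q)$.* If both arguments occurred in letters of $V$, then $P$ would match $U$, which we have excluded. By symmetry, assume that $Q$ occurs in no letter of $V$. Then its trunk is the middle letter in both lists, and again $P\,x()$ matches both.

Each case contradicts maximality. So $P=p_1p_2p_3$, and each item matches a single letter. Using the hypothesis if $c=0$, we find $c'\ge1$ such that $p_1$ matches $b(Y_{c'})$. The pattern $x(p_1p_2\,e(x()^M))$ is then common. By (b) it arises from $\pi$ by zero or more refinements, so it equals $\pi$.

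(2) The pattern is common, by way of $A$ and $B_0$. The only letters with the same height as $b(U)$ are the middle letters of $A$ and the $B_c$. Hence the argument of the outer variable can match no other list, and the hypothesis excludes $B_c$ for $c\ge1$.

The downward, left and right refinements of the outer variable therefore miss $T_1$, and its edge refinement misses $T_2$. After any other refinement, the argument would still have to match $A$ and $B_0$. The hypothesis excludes this for a refinement inside $P$, and (b) excludes it inside the third item. □

*Proof of Theorem 2.* Membership in NP follows from Lemma 1. We reduce from Set Cover, with sets $S_1,\dots,S_s\subseteq\{1,\dots,d\}$ and a bound $k$, where $2\le k\le s$.

Let $X=\tau_1\cdots\tau_s$ and $\bar X=\tau_s\cdots\tau_1$. Let $X_c$ be the sequence of those $\tau_i$ with $c\notin S_i$. Apply the construction to $X$ and
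$$Y_0=b(\bar X)^k,\qquad Y_c=b(X_c)^k\quad(1\le c\le d),\qquad Y_{d+1}=\bar X.$$
The two trees have height eight and size $N=O(d^2(ks\log s+M))$.

Suppose that the sets with indices $i_1<\dots<i_k$ form a cover. Then $P=x(t_{i_1})\cdots x(t_{i_k})$ matches $X$ and $Y_0$. It misses $Y_1,\dots,Y_d$ because every element is covered, and it misses $Y_{d+1}$ because the order is reversed. Its downward refinements miss $X$, and its other refinements miss $Y_0$. Lemma 2(2) gives a maximal pattern with $k+3$ variables.

Suppose instead that no $k$ sets form a cover. We verify the hypothesis of Lemma 2(1). Let an item $p$ with argument $Q$ match $b(X)$ and $b(Y_0)$. If $p$ is a variable and $Q$ occurs in $b(\bar X)$, then $p$ matches $b(Y_{d+1})$.

Otherwise $Q$ matches $X$ and $Y_0$ themselves, so $Q=q_1\cdots q_n$ with $n\le k$. Each $q_j$ matches some single letter $\tau_{i_j}$ of $X$. Choose an element $c$ outside $S_{i_1}\cup\dots\cup S_{i_n}$, so that every $\tau_{i_j}$ belongs to $X_c$.

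- If $q_j$ is a variable, its argument occurs in $\tau_{i_j}$ and hence in $b(X_c)$.
- If $q_j=e(Q')$, then $Q'$ matches both the one-letter list $t_{i_j}$ and the longer list $\bar X$. So $Q'$ is a single variable whose argument occurs in $\tau_{i_j}$, and $Q'$ matches $X_c$.

Thus $Q$ matches $Y_c$ with the same segment lengths as in $Y_0$, and $p$ matches $b(Y_c)$. By Lemma 2(1), every maximal pattern has more than $M$ variables.

For (1), let $n$ bound $s$ and $d$, and take $M=n^C$ for a large constant $C$. Then $N=O(n^{C+2})$, and the gap $M/(k+3)$ exceeds $N^{1-\varepsilon}$ for large $n$.

For (2), take $M=K=k+3$ and use the W[2]-hardness of Set Cover [4].

For (3), take the same $M$ and $K$ and use the reduction of Pătraşcu and Williams [9]. Split the $n$ variables of a CNF formula of fixed width into $k$ nearly equal groups. For each assignment to a group, form a set containing the clauses it satisfies and one extra element naming the group. Some $k$ sets form a cover exactly when the formula is satisfiable. Here $N=2^{n/k}n^{O(1)}$, so time $O(N^{k-\varepsilon})$ would contradict SETH. □

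In contrast, the maximum tree-size for two trees and $\sigma=1$ is computable in polynomial time. Refinements never remove vertices, so it suffices to find a largest common pattern, and we may take all its items to be variables. The usual alignment recurrence does this. For a pair of internal vertices, it takes a heaviest order-preserving matching of their children, in which a pair of children weighs one plus the best value of a pair at or below them. Thus the two optimization problems of Ref. [8] have different complexity on two trees, unless P = NP.

## 4. Enumeration of Maximally Frequent Patterns with Few Variables

### 4.1 Enumeration Algorithm

**All Maximally Frequent Patterns with at Most $K$ Variables**
**Input:** A set $\mathcal D$ of trees, a threshold $\sigma$ and a positive integer $K$.
**Problem:** List the maximally $\sigma$-frequent patterns that have at most $K$ variables.

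The algorithm guesses a short description of a maximally frequent pattern $\pi$ and copies the rest from the data. We first define this description.

For a variable $y$ of $\pi$, let $u$ be the vertex above it, and write the sequence of items below $u$ as $L\,y\,R$.

**Lemma 3** There are embeddings $\varphi_y^-$ and $\varphi_y^+$ of $\pi$ into trees of $\mathcal D$ with the following properties.

- (−) Under $\varphi_y^-$, the segment of $y$ begins with its trunk. The letters before the trunk form the shortest prefix of $\mathrm{list}(\varphi_y^-(u))$ matched by $L$.
- (+) Under $\varphi_y^+$, the segment of $y$ ends with its trunk. The letters up to and including the trunk form the shortest prefix of $\mathrm{list}(\varphi_y^+(u))$ matched by $Ly$.

*Proof.* Some tree is matched by $\pi$ but not by its left refinement at $y$. Let $\varphi_y^-$ be any embedding into this tree. If $L$ matched a prefix that left at least one letter before the trunk, the new item $x()$ could take the letters in between. The refinement would then match, so (−) holds.

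Choose $\varphi_y^+$ in the same way for the right refinement. Then $Ly$ matches no prefix shorter than the one assigned to it, since $x()$ could take the difference. As $Ly$ matches the prefix ending at the trunk, (+) follows. □

**Blocks and addresses.** The variables in a sequence of items cut it into possibly empty *blocks* of edges. A block is *floating* if it follows a variable. It is *fixed* if it is the first block below the root, or the first block of a non-ground argument of a variable. Floating and fixed blocks are called *base blocks*. Each has one of at most $2K+1$ names: "root", "below $y$" or "after $y$".

Start with the block immediately to the left of a variable $y$. As long as the current block is not a base block, it is the first block below an edge, and we pass to the block containing that edge. We end at a base block $\rho(y)$.

The *address* $(i_1,\dots,i_d)$ of $y$ records the way back: take the $i_1$th item counted from the start of $\rho(y)$, then the $i_2$th item below it, and so on. Here $d\le h$. All items skipped on this way are edges. Hence, under any embedding, the same address leads from the start of the image of $\rho(y)$ to the first letter of the segment of $y$.

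**Signs.** For a ground pattern $t$, let $Z(t)$ be the set of non-root vertices of $\mathcal D$ in whose letters $t$ occurs. Every vertex lies in at most $h$ letters, so
$$\sum_t|Z(t)|\le hN.\tag{1}$$

If all variables of $\pi$ have ground arguments, we call the last variable in preorder *special*. A variable $y=x(t)$ has sign $-$ if it is special, or if $t$ is ground and $|Z(t)|\le\sqrt N$. Otherwise it has sign $+$.

- For sign $-$, let $\varphi_y=\varphi_y^-$ and $Z_y=Z(t)$.
- For sign $+$, let $\varphi_y=\varphi_y^+$, and let $Z_y$ consist of all non-root vertices.

Put $W_y=\mathrm{list}(\varphi_y(u))$, and let $p_y$ be the first vertex of the segment of $y$ under $\varphi_y$. In both cases $p_y\in Z_y$.

**Sources.** The *source* of the floating block after $y$ is the part of $\mathrm{list}(\varphi_y^+(u))$ after the trunk. The source of the fixed block below a vertex $v$ is $\mathrm{list}(\varphi_y(v))$, where $y$ is the first variable below $v$ in preorder. For this $y$, the block is $\rho(y)$.

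In either case, some embedding of $\pi$ maps the block onto a prefix of its source. If no variable follows the block, this prefix is the whole source.

In the following algorithm, to guess means to try every possibility.

**Algorithm GEN-FEW**

1. Test the trees of $\mathcal D$ whose labels are all $b$ as ground patterns. Then guess the number $k\in\{1,\dots,K\}$ of variables. For each variable, guess its sign, the name of its base block and whether its argument is ground.
2. Process the variables $y=x(t)$ in preorder.
   - (a) If $t$ is ground, guess it among the lists of $\mathcal D$, consistently with the sign.
   - (b) Guess the address of $y$ and $W_y$ among the candidates of Lemma 6. If $y$ is the first variable of a fixed base block, this also supplies the source of that block.
   - (c) Obtain the source of the block after $y$. If $y$ is special, try all suffixes of $W_y$. For any other variable of sign $-$, guess its trunk under $\varphi_y^+$ in $Z(t)$. For sign $+$, compute the source from $W_y$ by (+), once all variables inside $t$ have been completely processed.
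3. Build the pattern by Lemma 4. Output it if it is maximally frequent and has not been output before.

### 4.2 Correctness and Analysis of the Algorithm

**Lemma 4** The base blocks and addresses of the variables, their ground arguments and the sources determine $\pi$. To determine $Ly$, only the variables and base blocks that begin before the end of $y$ are needed.

*Proof.* Build each base block from its source as follows. For each variable with this base block and address $(i_1,\dots,i_d)$, go to the list at address $(i_1,\dots,i_{d-1})$ and keep only its first $i_d-1$ letters. For $d=1$, this list is the source itself. Read what remains as edges. At each cut, attach the variable with its argument, followed by the next floating block. Non-ground arguments and floating blocks are built recursively.

The result is $\pi$, because an embedding maps an edge to one letter, and maps a complete sequence of edges onto a complete list. Only the stated data affect $Ly$. □

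Thus the computation in Step 2(c) is possible.

The main difficulty lies in Step 2(b). The vertex $p_y$ does not reveal where a floating block begins, and guessing this offset separately could cost another factor of $N$. The next lemma avoids that cost. Put $\ell=1+\log_2N$.

**Lemma 5** Let $f_1\cdots f_n$ be a list with $n\le N$. Let $C_i$ be the set of letters $c$ such that some list of $\mathcal D$ has a factor $f'_1\cdots f'_{i-1}c$ with $f'_j\ne f_j$ for at most $K$ indices $j$. Let $\mathrm{wt}$ assign integers in $[0,N]$ to letters, and let $H$ be the total weight of the letters of all non-root vertices of $\mathcal D$. Then there is a set $E$ of at most $2K\ell$ indices, computable from the weights in polynomial time, such that
$$\sum_{i\notin E}\mathrm{wt}(f_i)\,|C_i|\le4(3K+2)\ell^2H.$$

*Proof.* Fix $i$ and choose one such factor for each $c\in C_i$. We say that a chosen factor *covers* the vertices at its first $i-1$ positions. We claim that no vertex is covered more than $3K+2$ times.

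The factors covering a given vertex lie in one list $T$. Their last positions can be written as $q-\delta$ for $\delta\in\{0\}\cup\Delta$, where $\Delta\subseteq\{1,\dots,i-1\}$. The letters $T[q-\delta]$ are distinct.

Call $\eta\in\{1,\dots,i-1\}$ *bad for $\delta$* if $T[q-\delta-\eta]\ne f_{i-\eta}$. At most $K$ values are bad for each $\delta$. Remove from $\Delta$ the values that are bad for $0$, and call the rest $\Delta'$. The letters $f_{i-\delta}=T[q-\delta]$ with $\delta\in\Delta'$ are distinct.

For distinct $\delta,\eta\in\Delta'$, the letter $T[q-\delta-\eta]$ therefore cannot equal both $f_{i-\delta}$ and $f_{i-\eta}$. So one of the two values is bad for the other. This gives $\binom{|\Delta'|}{2}\le K|\Delta'|$, whence $|\Delta'|\le2K+1$ and $1+|\Delta|\le3K+2$. The claim follows.

Now group the indices of positive weight by $\lfloor\log_2\mathrm{wt}(f_i)\rfloor$. There are at most $\ell$ groups. Let $r(i)$ be the number of smaller indices in the group of $i$, and let $E$ consist of the indices of positive weight with $r(i)<2K$.

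If $r(i)\ge2K$, each chosen factor covers at least $r(i)-K\ge r(i)/2$ letters of weight at least $\mathrm{wt}(f_i)/2$. By the claim,
$$|C_i|\,r(i)\,\mathrm{wt}(f_i)/4\le(3K+2)H.$$
Within each group, the sum of $1/r(i)$ over these indices is at most $\ell$. Summing over the groups proves the lemma. □

**Lemma 6** If the earlier guesses are correct, then in Step 2(b) we can compute in polynomial time at most $\alpha|Z_y|$ candidates, one of which gives the address of $y$ and $W_y$. Here $\alpha=O(K^2h\ell^2)$. If $\rho(y)$ is the fixed block below $v$, this candidate also gives $\mathrm{list}(\varphi_y(v))$.

*Proof.* We distinguish three cases and take all candidates that they produce.

*Case 1: $\rho(y)$ is fixed.* Guess $p_y$ and $d$, in at most $h|Z_y|$ ways. The $d$th ancestor of $p_y$ is $\varphi_y(v)$, and the path between them gives all required data.

*Case 2: $\rho(y)$ is floating and $d=1$.* For sign $+$, guess the $i_1$th child of $\varphi_y(u)$. This child exists and determines both $i_1$ and $W_y$.

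For sign $-$, guess $p_y$, which gives $W_y$. All variables inside $L$ have been processed. By the construction in Lemma 4, $L$ is therefore known except for the number of ground items copied at its end. Appending an item strictly increases the length of the shortest matched prefix of $W_y$, as long as such a prefix exists. Hence at most one value of $i_1$ satisfies (−).

For either sign there are at most $|Z_y|$ candidates.

*Case 3: $\rho(y)$ is floating and $d\ge2$.* The source $f_1\cdots f_n$ of $\rho(y)$ is known. Call the vertices of $Z_y$ *marked*. Whether a vertex is marked depends only on its letter. Let $\mathrm{wt}(c)$ count the marked vertices in the letter $c$, including its top vertex. Apply Lemma 5, noting that $H\le h|Z_y|$. Write $i=i_1$.

If $i\in E$, guess $i$, $p_y$ and $d$. The ancestors of $p_y$ give $i_2,\dots,i_d$ and $W_y$. This produces at most $2K\ell h|Z_y|$ candidates.

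Suppose that $i\notin E$. Let $c$ be the letter to which $\varphi_y$ maps the $i$th item of $\rho(y)$. Fewer than $K$ earlier items of this block are non-ground, and a ground item is mapped to the same letter by every embedding. Hence $c\in C_i$.

Let $u'$ be the image of $u$ under the embedding that defines the source. It is a marked vertex of $f_i$, and its position in $f_i$ gives $i_2,\dots,i_{d-1}$. Following these indices in $c$ gives $W_y$.

It remains to specify $i_d$. Let $p_y$ be the $\kappa$th marked child of $\varphi_y(u)$, and let $\gamma(u')$ be the number of marked children of $u'$. The first $i_d-1$ letters of $W_y$ and of $\mathrm{list}(u')$ differ in fewer than $K$ places, so $\kappa\le\gamma(u')+K$. The number of possible pairs $(u',\kappa)$ is thus at most
$$\sum_{u'\text{ marked in }f_i}(\gamma(u')+K)\le(K+1)\,\mathrm{wt}(f_i).$$
By Lemma 5, there are $O(K^2\ell^2h|Z_y|)$ tuples $(i,c,u',\kappa)$ in total. □

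**Theorem 3** Let $K\ge1$, and let $\mathcal D$ have $N$ vertices and height at most $h$. For every $\sigma$, the number of maximally $\sigma$-frequent wildcard tree patterns with at most $K$ variables is at most
$$\beta^KN^{(3K-1)/2},\qquad\text{where }\beta=O(K^3h^2\log^2N).$$
Algorithm GEN-FEW lists exactly these patterns in $\beta^KN^{3K/2+O(1)}$ time. All implied constants are absolute.

*Proof.* By Lemmas 3, 4 and 6, every such pattern is built on some branch. For a special variable, note that $R$ is ground, so its source is $R$ itself, which is a suffix of $W_y$. Step 3 excludes all other patterns.

There are at most $N$ frequent ground patterns. For $k\ge1$ variables, Step 1 has $O(K)^k$ outcomes. By (1), the number of choices for one variable in Step 2 is bounded as follows.

- *Non-ground argument:* at most $\alpha N$.
- *Ground argument and sign $+$:* at most $\alpha hN^{3/2}$, since at most $h\sqrt N$ arguments have $|Z(t)|>\sqrt N$.
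- *Sign $-$, not special:* at most $\sum_{t:\,|Z(t)|\le\sqrt N}\alpha|Z(t)|^2\le\alpha hN^{3/2}$.
- *Special:* at most $\sum_t\alpha|Z(t)|\le\alpha hN$, not counting the choice of the suffix $R$.

When all other guesses are fixed, lengthening the suffix $R$ strictly shrinks the language. So at most one suffix gives a maximally frequent pattern.

Every pattern with variables has either a variable with a non-ground argument or a special variable. Hence one variable contributes at most $\alpha hN$, and each of the others contributes at most $\alpha hN^{3/2}$. The product is $O(K\alpha h)^kN^{(3k-1)/2}$, and summing over $k\le K$ gives the stated bound.

Each branch takes polynomial time, including the trial of all suffixes and the detection of duplicates in a trie. □

For fixed $K$, Theorems 1 and 3 show that the exponent $(3K-1)/2$ is exact for every height bound $h$ with $6\le h\le N^{o(1)}$. In particular, no enumeration algorithm can lower the coefficient $3/2$ of $K$ in the running time. The algorithm also solves Minimum Variable-size within the same time bound.

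## 5. Application to Tree Patterns with Tags and Keywords

In a *tag tree pattern* [8], an edge may also carry a tag or a keyword $/w/$. The keyword matches every label that contains the word $w$. We use no tags, the keywords $/0/$ and $/1/$, and the label sets
$$\Lambda=\{0,1,01,a,b\},\qquad\Lambda_{\{?\}}=\Lambda\setminus\{a\}.$$
These satisfy the assumptions of Ref. [8]. Neither keyword is more specific than the other. So, by Theorem 4 of Ref. [8] and its proof, Lemma 1 holds with one additional refinement, which replaces a wildcard by a keyword.

**Theorem 4** For tag tree patterns with these two keywords, Minimum Variable-size is NP-complete even for $K=3$, $\sigma=1$ and two trees of height five.

*Proof.* Membership in NP follows from the maximality test. Take a CNF formula with $n$ variables and no tautological clause. Let $X=Y_0$ consist of $n$ leaves labeled $01$. For each clause $c$, let $Y_c$ consist of $n$ leaves, the $j$th labeled by the values of variable $j$ that do not satisfy $c$. Apply the construction of Section 3.2 with $M=3$.

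The proof of Lemma 2 remains valid. In part (2), we read $U$ as a variable-free pattern that carries a matching keyword on every edge not labeled $b$. Every wildcard outside $P$ then faces the label $b$ and cannot be refined to a keyword.

A satisfying assignment, written as $n$ keyword leaves, is a pattern $P$ as required in Lemma 2(2). It gives a maximal pattern with three variables.

Suppose that the formula is unsatisfiable, and embed any item into $b(X)$. Its keywords specify a partial assignment. Any completion of this assignment falsifies some clause $c$, and the same embedding then works in $b(Y_c)$. By Lemma 2(1), every maximal pattern has more than three variables. □

## 6. Conclusions

For fixed $K$ and a fixed height bound of at least six, we have determined the largest number of maximally frequent wildcard tree patterns with at most $K$ variables to be $N^{(3K-1)/2}$, up to polylogarithmic factors. We have given an enumeration algorithm whose exponent has the optimal coefficient of $K$. We have also shown that Minimum Variable-size is hard for two trees of constant height, and that keywords make it NP-complete for three variables.

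Two questions remain open. Our upper bound depends on the height, and we do not know whether the same exponent holds for arbitrarily deep trees. For the decision problem on data of bounded height, the best coefficient of $K$ in the exponent lies between $1$, under SETH, and $3/2$.
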